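\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\A}{\bm{A}}
\newcommand{\Ah}{\hat{\bm{A}}}
\newcommand{\av}{\bm{a}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\D}{\bm{D}}
\newcommand{\I}{\bm{I}}
\newcommand{\Hk}{\bm{H}}
\newcommand{\W}{\bm{W}}
\newcommand{\T}{\bm{T}}
\newcommand{\G}{\bm{\Gamma}}
\newcommand{\Proj}{\bm{\Pi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}
\begin{frontmatter}

\title{Fixed snapshot schedules for near-optimal low-rank compression of stable linear simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cheapest sketch of simulation data keeps a predetermined part of the data and discards the rest. For general matrices, such a sketch cannot compete with the truncated singular value decomposition (SVD). This work shows that it can when the data comes from a stable linear evolution and the sub-sampling is done in time. For $m$ time steps and target rank $k$, one fixed set of $\mathcal{O}(k\log^2(2k)\log^2 m)$ snapshots determines, in polynomial time, a rank-$k$ approximation of the whole simulation whose Frobenius error is within a factor $1+\epsilon$ of the optimum. The implied constant depends only on $\epsilon$ and the stability constant. The same schedule serves every operator, mesh, and initial condition. The operator is unknown to the algorithm, the other snapshots are never read, and no smoothness or incoherence is assumed. The result follows from a rigidity property: every stable linear model which reproduces the stored snapshots is accurate at all time steps. The stored snapshots also yield a rigorous a posteriori error bound. Lower bounds show that the size of the schedule is optimal up to powers of $\log k$ and $\log\log m$. Finally, a variant of dynamic mode decomposition is shown to be within a factor $\mathcal{O}(\log m)$ of the SVD for contractive problems.
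\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A time-dependent simulation of a partial differential equation (PDE) produces a matrix $\A\in\R^{m\times n}$ whose rows $\av_1,\dots,\av_m$ are snapshots of the solution at $n$ spatial degrees of freedom. The benchmark for low-rank compression of this data is the truncated SVD $[\A]_k$, also known as the proper orthogonal decomposition (POD). Its error is
\begin{equation}
\tau_k(\A)=\norm{\A-[\A]_k}_F=\Big(\sum_{i>k}\sigma_i(\A)^2\Big)^{1/2}.
\end{equation}
Randomized sketches come close to this error in one or two passes~\cite{halko,tropp,chang}, and frequent directions finds a near-optimal subspace deterministically~\cite{ghashami}. All of these methods do arithmetic on every entry of $\A$.

Dunton and Doostan~\cite{dunton} proposed to use fixed, deterministic sketches instead. Their simplest sketch, {\it direct injection}, keeps the values on a coarse grid. They argued that the structure of PDE data should make such sketches competitive with random ones, and observed this numerically. Their error bounds, however, contain a discrepancy between the coarse and fine data which is not controlled by the singular values of $\A$. Their algorithms also read all of $\A$ to form the second factor. Two questions remain. Does the fact that the data solves an evolution equation force some fixed sub-sample to be near-optimal? If so, can the approximation be computed from that sub-sample alone?

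For the obvious sub-samples the answer is no. A fixed coarse spatial grid misses a steady solution which vanishes on it. Keeping every $s$-th snapshot confuses an oscillation of period $s$ with a steady state. In both examples the data has rank at most two.

Nonuniform sampling in time has been studied in several communities. Kunisch and Volkwein~\cite{kunisch} optimize snapshot times for a given equation. Tu et al.~\cite{tu1} apply compressed sensing to irregularly sampled flows, under an assumption of sparsity in frequency. Chen and Chi~\cite{chen} recover scalar sums of exponentials from random samples by Hankel matrix completion, under an incoherence assumption. Randomized sublinear time low-rank approximation is available for positive semidefinite Toeplitz and Hankel matrices~\cite{musco,kapralov}, which arise as the Gramians $\A\A^T$ of norm-preserving and of self-adjoint evolutions, respectively.

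The closest earlier result is due to Avron et al.~\cite{avron}. They give one distribution of sampling times, concentrated near both ends of the time interval, which is near-optimal for reconstructing a signal under any prescribed power spectrum. In the present terms, this is the case of a norm-preserving evolution whose Gramian is known in advance. The guarantee holds with high probability for each fixed spectrum, and the reconstruction uses that spectrum.

\subsection{Contribution of this work}

This work answers both questions affirmatively for all stable, linear, autonomous problems. The class includes diffusion, advection, and wave propagation with arbitrary coefficients and geometry. The evolution may be dissipative and non-normal, and nothing is known about it except a bound on its stability constant. The results are as follows.
\begin{enumerate}
\item One fixed schedule of $\mathcal{O}(k\log^2(2k)\log^2m)$ snapshots is a near-optimal row skeleton for all such data simultaneously (Theorem~\ref{thm:id}).
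\item These snapshots alone give a $(1+\epsilon)$-optimal rank-$k$ approximation of $\A$. It suffices to find {\it any} stable model which reproduces them, which is a convex feasibility problem (Theorem~\ref{thm:main}). This is the main result.
\item The error is bounded by a quantity computed from the stored snapshots (Theorem~\ref{thm:est}).
\item For contractive problems, a reconstruction built from pseudoinverses alone is within a factor $\mathcal{O}(\log m)$ of $\tau_k(\A)$ (Theorem~\ref{thm:dmd}).
\item Every fixed schedule with a constant-factor guarantee has $\Omega(k\log^2m/\log^2(k\log m))$ snapshots, for $4\le k\le m^{1/4}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Several ingredients are borrowed. The schedule rests on a sampling theorem of Haviv and Regev~\cite{haviv}, and its density resembles that of~\cite{avron}. The link between nuclear norms of Hankel matrices and $\ell_1$ norms of Fourier coefficients on dyadic intervals is a finite form of an idea in Peller's theory of Hankel operators~\cite{peller}. Taking a row of a projector as a filter of small norm is an idea used for shift-invariant subspaces in~\cite{ostrovsky}. One lower bound uses the Garnaev--Gluskin theorem~\cite{garnaev,foucart}. The principal new step is Lemma~\ref{lem:post}, which transfers low-rank structure seen only on the stored snapshots to the time steps that were never observed.

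Section~\ref{sec:sketch} defines the data and the schedule. Section~\ref{sec:id} treats the interpolative decomposition (ID), and Section~\ref{sec:svd} treats the SVD and error estimation. Section~\ref{sec:dmd} presents the faster algorithm and Section~\ref{sec:lower} the lower bounds. Proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} concludes.

\section{Deterministic sketches in time}
\label{sec:sketch}

Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line, $C_0$ is a fixed, sufficiently large integer, and $k,K$ are positive integers. The Euclidean norm of a vector is $\norm{\cdot}$, and the nuclear norm of a matrix is $\norm{\cdot}_*$.

\subsection{Stable data matrices}

\begin{definition}
\label{def:stable}
Let $M\ge1$. The matrix $\A$ is $M$-stable if for each $0\le h<m$ there is $\W_h\in\R^{n\times n}$ with $\norm{\W_h}_2\le M$ and $\av_{t+h}=\av_t\W_h$ for $1\le t\le m-h$.
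\end{definition}

This holds whenever $\av_{t+1}=\av_t\T$ and $\norm{\T^h}_2\le M$ for $h<m$, which is Lax--Richtmyer stability of the time-stepping scheme. An energy-stable scheme has $M=1$ in coordinates orthonormal for the energy. Stability places no restriction on the rank of $\A$; for example, the identity matrix is $1$-stable.

\begin{remark}
Steady and harmonic sources are covered as well. Let $\av_{t+1}=\av_t\T+\bm{\phi}_t\bm{F}$, where $\bm{\phi}_t\in\R^r$ evolves by a linear contraction. For large $\lambda$, the matrix with rows $(\av_t,\lambda\bm{\phi}_t)$ is $2M$-stable, since the coupling block of its evolution operator is $\bm{F}/\lambda$. Its best rank-$(k+r)$ error is at most $\tau_k(\A)$.
\end{remark}

\subsection{Admissible schedules}

Let $d(t)=\min(t,m+1-t)$ measure the distance from step $t$ to the ends of the simulation. For each $j\ge0$, the steps with $2^j\le d(t)<2^{j+1}$ are split according to whether $t\le(m+1)/2$. The nonempty sets so obtained are the {\it blocks} of {\it level} $j$. The $\mathcal{O}(\log 2m)$ blocks partition $\{1,\dots,m\}$, and a block of level $j$ is an interval of at most $2^j$ steps.

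A {\it schedule} assigns to each block $B$ a nonempty list $s_1,\dots,s_q\in B$, with repetitions allowed. The set of all listed steps is denoted $\cS$. Since $\{1\}$ is a block, $1\in\cS$. The sketch of the block is
\begin{equation}
\D_B\A=\sqrt{|B|/q}\;[\av_{s_1};\dots;\av_{s_q}],
\end{equation}
and $\D\A$ is formed by stacking these matrices.

\begin{definition}
\label{def:adm}
A schedule is $K$-admissible if, for every block $B$ of level $j$ and every function $g(t)=\sum_{\xi=0}^{N-1}z_\xi e^{2\pi\mathrm{i}\xi t/N}$ with $N=2^{j+1}$ and $\z\in\mathbb{C}^N$,
\begin{equation}
\label{eq:adm}
\Big|\frac1q\sum_{l=1}^q|g(s_l)|^2-\frac1{|B|}\sum_{t\in B}|g(t)|^2\Big|
\le\frac1{2|B|}\sum_{t\in B}|g(t)|^2+\frac{\norm{\z}_1^2}{K}.
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:exist}
For all $m$ and $K$ there is a $K$-admissible schedule with
\begin{equation}
|\cS|\le CK\log^2(2K)\log^2(2m).
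\end{equation}
Drawing $\mathcal{O}(K\log^2(2K)\log 2m)$ uniform points in each block produces one with probability at least $1-1/(2m)$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:proofexist}.
\end{proof}

Admissibility does not involve the data. The schedule is drawn once, and every statement below is then deterministic. In particular, the results hold for data chosen with full knowledge of the schedule.

\section{An interpolative decomposition with a fixed skeleton}
\label{sec:id}

Let $\Proj=\A(\cS,:)^+\A(\cS,:)$ be the orthogonal projector onto the span of the stored snapshots. Then $\A\Proj$ is the best row ID with skeleton $\A(\cS,:)$.

\begin{theorem}
\label{thm:id}
Let the schedule be $K$-admissible with $K\ge C_0k$. Then every $M$-stable $\A$ satisfies, for all $t$,
\begin{equation}
\label{eq:id}
\norm{\A-\A\Proj}_2\le\frac{CM\tau_k(\A)}{\sqrt K},\qquad
\norm{\av_t-\av_t\Proj}\le\frac{CM\tau_k(\A)}{\sqrt{d(t)}},
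\end{equation}
and $\norm{\A-\A\Proj}_F^2\le(1+CM^2k/K)\,\tau_k(\A)^2$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofid}.
\end{proof}

Thus no pivoting is needed: a near-optimal skeleton can be named before the equation is. The second bound in (\ref{eq:id}) shows that each snapshot away from the ends has error at most a multiple of $M\tau_k(\A)/\sqrt m$, that is, of $M$ times the root mean square error of the SVD. The coefficients in $\A\Proj$ still depend on all rows of $\A$. The next section removes this dependence.

\section{A singular value decomposition from the stored snapshots}
\label{sec:svd}

For matrices $\bm{X},\bm{Y}$ of equal size, $\bm{Y}=\bm{X}\W$ for some $\norm{\W}_2\le M$ if and only if $\bm{Y}\bm{Y}^T\preceq M^2\bm{X}\bm{X}^T$; one may take $\W=\bm{X}^+\bm{Y}$. Hence a matrix is $M$-stable exactly when its Gramian $\G\in\R^{m\times m}$ satisfies, in MATLAB notation,
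\begin{equation}
\label{eq:lmi}
\G(h+1:m,\,h+1:m)\preceq M^2\,\G(1:m-h,\,1:m-h),\qquad 1\le h<m.
\end{equation}
These constraints are convex in $\G$. For $M=1$, the case $h=1$ implies the others. The fixed schedule SVD (FS-SVD, Algorithm~\ref{alg:svd}) completes the Gramian of the stored snapshots subject to (\ref{eq:lmi}). It has no objective function, and the size of the feasibility problem does not depend on $n$.

\begin{algorithm}[t]
\caption{FS-SVD $\A\approx\Ah=\bm{P}\A(\cS,:)$}\label{alg:svd}
\begin{algorithmic}[1]
\Procedure{FS-SVD}{$\A(\cS,:)$, $M$, $k$}
\State $\G\gets$ any positive semidefinite solution of (\ref{eq:lmi}) with $\G(\cS,\cS)=\A(\cS,:)\A(\cS,:)^T$
\State $\bm{P}\gets\G(:,\cS)\,\G(\cS,\cS)^+$
\State \textbf{return} $\Ah=\bm{P}\A(\cS,:)$ and its truncated SVD $[\Ah]_k$, in factored form
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
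Let the schedule be $K$-admissible with $K\ge2C_0k$, and let $\A$ be $M$-stable. Let $\Ah$ be either the output of FS-SVD or any $M$-stable matrix with $\Ah(\cS,:)=\A(\cS,:)$. Then, for all $t$,
\begin{equation}
\label{eq:main}
\norm{\A-\Ah}_2\le\frac{CM^3\tau_k(\A)}{\sqrt K},\qquad
\norm{\av_t-\hat{\av}_t}\le\frac{CM^3\tau_k(\A)}{\sqrt{d(t)}}.
\end{equation}
If $0<\epsilon\le1$ and $K\ge CM^6k/\epsilon^2$, then
\begin{equation}
\label{eq:relative}
\norm{\A-[\Ah]_k}_F\le(1+\epsilon)\,\tau_k(\A),\qquad
\norm{\A-[\Ah]_k}_2\le\sigma_{k+1}(\A)+\frac{\epsilon\,\tau_k(\A)}{\sqrt k}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofmain}.
\end{proof}

The benchmark in (\ref{eq:relative}) is the unstructured SVD of the full data, and there is no additive interpolation error. Moreover, the interpolating model is not required to have low rank. Stability and agreement on $\cS$ are enough to force it close to $\A$.

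\begin{remark}
\label{rem:poly}
The feasible set may have empty interior. To obtain a polynomial time method, fix $\zeta>0$ and append to $\A$ the known matrix $\zeta\,\mathrm{diag}(\sqrt m,\sqrt{m-1},\dots,1)$. This increases $\tau_k$ by at most $m\zeta$. The new Gramian satisfies (\ref{eq:lmi}) and $\G\succeq0$ with slack $\zeta^2\I$. Within the affine space fixed by $\G(\cS,\cS)$, the feasible set therefore contains a ball of radius $\zeta^2/(1+M^2)$. It is bounded because $\G(t,t)\le M^2\G(1,1)$. The ellipsoid method~\cite{gls} finds a feasible point in a number of operations polynomial in $m$ and $\log(2M+\norm{\av_1}/\zeta)$. The appended columns are discarded before truncation.
\end{remark}

\subsection{Error estimation from the stored snapshots}

The error estimator of~\cite{dunton}, which follows~\cite{hampton}, evaluates a bound on a sub-sample of the rows, and the result need not itself be a bound. For stable data, a sub-sample gives a rigorous bound. Define
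\begin{equation}
\nu_k(\A)=\Big(\sum_B\tau_k(\D_B\A)^2\Big)^{1/2},
\end{equation}
which is computed from one small SVD per block.

\begin{theorem}
\label{thm:est}
Let the schedule be $K$-admissible with $K\ge C_0k$, and let $\A$ and $\Ah$ be as in Theorem~\ref{thm:main}. Then, for all $t$,
\begin{equation}
\label{eq:est}
\norm{\A-\Ah}_2\le\frac{CM^2\nu_k(\A)}{\sqrt K},\qquad
\norm{\av_t-\hat{\av}_t}\le\frac{CM^2\nu_k(\A)}{\sqrt{d(t)}}.
\end{equation}
Moreover, $\nu_{2k}(\A)\le7M\tau_k(\A)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofest}.
\end{proof}

The user therefore does not need to know in advance that the simulation is compressible. If the stored snapshots are nearly low-rank, then the reconstruction is accurate. If the simulation is nearly low-rank, then so are the stored snapshots.

\begin{remark}
\label{rem:robust}
Exact interpolation is not essential. If $\A$ and $\Ah$ are both $M$-stable and $\eta=\norm{\D(\A-\Ah)}_F$, the same proof gives $\norm{\A-\Ah}_2\le2\eta+CM^2(\nu_k(\A)+\eta)/\sqrt K$. This applies when a stable model is fitted to snapshots which have been through a lossy compressor.
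\end{remark}

\section{A faster algorithm for contractive problems}
\label{sec:dmd}

When $M=1$, the semidefinite program can be avoided at the cost of logarithmic factors. Dynamic mode decomposition (DMD)~\cite{tu2} fits a linear map to pairs of snapshots by least squares. FS-DMD (Algorithm~\ref{alg:dmd}) fits one such map for each dyadic lag $h$. Its pairs start at the steps $\cS_h\subseteq\{1,\dots,m-h\}$ of a $C_0k$-admissible schedule for a simulation of length $m-h$, chosen as in Lemma~\ref{lem:exist}.

\begin{algorithm}[t]
\caption{FS-DMD $\av_t\approx\hat{\av}_t$}\label{alg:dmd}
\begin{algorithmic}[1]
\Procedure{FS-DMD}{$\A(\cS_h,:)$ and $\A(\cS_h+h,:)$ for $h=1,2,4,\ldots<m$}
\State $\T_h\gets\A(\cS_h,:)^+\A(\cS_h+h,:)$ for each $h$, in factored form
\State for a requested step $t$, write $t-1=h_1+\dots+h_r$ with powers of two $h_1>\dots>h_r$
\State \textbf{return} $\hat{\av}_t=\av_1\T_{h_1}\cdots\T_{h_r}$
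\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:dmd}
For every $1$-stable $\A$, the output of FS-DMD satisfies
\begin{equation}
\norm{\av_t-\hat{\av}_t}\le C\sqrt{\frac{\log 2m}{d(t)}}\;\tau_k(\A),\qquad
\norm{\A-\Ah}_F\le C\log(2m)\,\tau_k(\A).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofdmd}.
\end{proof}

FS-DMD stores $s=\mathcal{O}(k\log^2(2k)\log^3(2m))$ snapshots and works entirely in their span. Its setup costs $\mathcal{O}(ns^2+s^3)$ operations. The coordinates of any $\hat{\av}_t$ in that span then cost $\mathcal{O}(s^2\log 2m)$. Both costs are polylogarithmic in $m$.

\subsection{Summary of algorithms}

Table~\ref{tab:summary} compares the methods. FS-SVD and FS-DMD perform no arithmetic while the simulation runs; they only write the scheduled snapshots to disk.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\hline
Method & Data & Snapshots read & Guarantee\\
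\hline
SPC-SVD~\cite{dunton} & any & $m$ & $\sigma_{k+1}$ plus interpolation error (2-norm)\\
Random sketch~\cite{halko,tropp} & any & $m$ & $\mathcal{O}(\tau_k)$ in expectation\\
FS-SVD & $M$-stable & $\mathcal{O}(k\log^2(2k)\log^2m)$ & $(1+\epsilon)\tau_k$\\
FS-DMD & $1$-stable & $\mathcal{O}(k\log^2(2k)\log^3m)$ & $\mathcal{O}(\tau_k\log m)$\\
\hline
\end{tabular}
\caption{Snapshots read and error guarantees for fixed $M$ and $\epsilon$. Errors are in the Frobenius norm unless noted.}
\label{tab:summary}
\end{table}

\section{Lower bounds for fixed schedules}
\label{sec:lower}

The matrices $\A$ and $\A(2\Proj-\I)$ have the same stored snapshots and the same Gramian, and their difference is $2(\A-\A\Proj)$. Any method which sees only the stored snapshots therefore has error at least $\norm{\A-\A\Proj}_2$ on one of them. The next theorem consequently applies to every reconstruction method.

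\begin{theorem}
\label{thm:lower}
Let $\cS\subseteq\{1,\dots,m\}$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $4\le k\le m^{1/4}$ and $\rho\ge1$. If $|\cS|\le ck\log^2m/\log^2(\rho k\log m)$, then some $1$-stable $\A$ satisfies $\norm{\A-\A\Proj}_2>\rho\,\tau_k(\A)$.
\item[(b)] Let $C\le K\le\sqrt m$ and $M\ge1$. If $|\cS|\le cK\log^2m$, then some $M$-stable $\A$ satisfies $\norm{\A-\A\Proj}_2>M\tau_1(\A)/\sqrt K$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:prooflower}.
\end{proof}

By part (a), the number of snapshots in Theorem~\ref{thm:main} is optimal for fixed $M$ and $\epsilon$, up to powers of $\log k$ and $\log\log m$. By part (b), the number used for the spectral bound in (\ref{eq:id}) is optimal for every $M$, up to the factor $\log^2(2K)$. The same is true of (\ref{eq:main}) when $M=1$.

\begin{remark}
\label{rem:nonlinear}
Linearity cannot simply be dropped. Let $t_0\notin\cS$, and let $\av_t=(2^{-t},0)$ for $t\ne t_0$ and $\av_{t_0}=(2^{-t_0},\eta)$. For small $\eta>0$, the map $\av_t\mapsto\av_{t+1}$ is $1$-Lipschitz. Yet $\tau_2(\A)=0$ and $\A\Proj\ne\A$.
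\end{remark}

\section{Proofs of main theoretical results}
\label{sec:proofs}

The upper bounds are proved by studying the scalar time series $f=\A\x$. Section~\ref{sec:hankel} shows that the schedule captures the norm of any series whose local Hankel matrices have small nuclear norm. Section~\ref{sec:twobounds} bounds these nuclear norms, first by $\tau_k$ and then by $\nu_k$. The inequalities $\norm{\bm{XY}}_*\le\norm{\bm X}_F\norm{\bm Y}_F$ and $\norm{\bm{XY}}_*\le\norm{\bm X}_2\norm{\bm Y}_*$ are used throughout.

\subsection{Proof of Lemma~\ref{lem:exist}}
\label{sec:proofexist}

\begin{lemma}[Theorem 3.1 of~\cite{haviv}]
Let $N$ be sufficiently large, $\bm{F}\in\mathbb{C}^{N\times N}$ have entries of modulus at most one, and $\epsilon,\eta>0$ be sufficiently small. For some $q=\mathcal{O}(\epsilon^{-3}\eta^{-1}\log N\log^2(1/\eta))$, draw $q$ row indices uniformly and independently. With probability $1-2^{-\Omega(\epsilon^{-2}\log N\log(1/\eta))}$, the following holds for all $\z\in\mathbb{C}^N$. If $\mu$ is the mean of $|(\bm{F}\z)_i|^2$ over all rows, then the mean over the drawn rows differs from $\mu$ by at most $\epsilon\mu+\eta\norm{\z}_1^2$.
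\end{lemma}

For a block $B$ of level $j$, take the matrix with entries $e^{2\pi\mathrm{i}\xi t/2^{j+1}}$, where $t\in B$ and $0\le\xi<2^{j+1}\le2m$. Repeat all rows equally often and append zero columns, so that it becomes square of sufficiently large order $N$ with $2m\le N\le Cm$. Apply the lemma with a small constant $\epsilon\le1/2$ and $\eta=c/K$. For small $c$, (\ref{eq:adm}) fails on $B$ with probability at most $(2m)^{-2}$. A union bound over the blocks completes the proof. \qed

\subsection{Local Hankel matrices}
\label{sec:hankel}

For a block $B$ of level $j$, define the window
\begin{equation}
N_B=\{t\in\mathbb{Z}:\mathrm{dist}(t,B)<2^{j-1}\}.
\end{equation}
It has fewer than $2^{j+1}$ elements. Since $d$ is $1$-Lipschitz, $2^{j-1}<d(t)<2^{j+2}$ on $N_B$. Hence $N_B\subseteq\{1,\dots,m\}$, and it meets only blocks of level $j-1$, $j$, or $j+1$. Blocks of these levels are called {\it neighbors} of $B$. The relation is symmetric, each block has at most six neighbors, and each step lies in at most six windows.

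Let $f\in\R^m$, and let $\norm{f}_{N_B}$ be the norm of its restriction to $N_B$. A {\it Hankel matrix of $f$ in $N_B$} is a rectangular matrix $[f(u+i+h)]_{i,h\ge0}$ all of whose arguments lie in $N_B$. If it has $\ell$ columns, its Frobenius norm is at most $\sqrt\ell\norm{f}_{N_B}$. For $t\in B$, one such matrix is
\begin{equation}
\Hk_t=[f(t+i+h)]_{0\le i,h<L_B},\qquad L_B=\lceil2^{j-3}\rceil.
\end{equation}
Define
\begin{equation}
\omega_B=2^{-j/2}\max_{t\in B}\norm{\Hk_t}_*,\qquad
\omega(f)=\Big(\sum_B\omega_B^2\Big)^{1/2},
\end{equation}
and let $\bar\omega_B$ be the sum of $\omega_{B'}$ over the neighbors $B'$ of $B$. Then $\sum_B\bar\omega_B^2\le36\,\omega(f)^2$.

\begin{lemma}
\label{lem:tile}
Every Hankel matrix $\Hk$ of $f$ in $N_B$ satisfies $\norm{\Hk}_*\le C2^{j/2}\bar\omega_B$.
\end{lemma}
\begin{proof}
Both sides of $\Hk$ are shorter than $2^{j+1}$. Cut it into at most $32^2$ contiguous tiles with sides at most $\lceil2^{j-4}\rceil$. The top left entry of a tile is $f(t)$ for some $t$ in a neighbor $B'$, and $L_{B'}\ge\lceil2^{j-4}\rceil$. The tile is therefore a submatrix of $\Hk_t$, and its nuclear norm is at most $2^{(j+1)/2}\omega_{B'}$. Sum over the tiles.
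\end{proof}

\begin{lemma}
\label{lem:fourier}
Let $\ell=\lceil2^{j-1}\rceil$ and $N=2^{j+1}$. There are a Hankel matrix $\Hk$ of $f$ in $N_B$ with $\ell$ columns and a vector $\z\in\mathbb{C}^N$ such that
\begin{equation}
f(t)=\sum_{\xi=0}^{N-1}z_\xi e^{2\pi\mathrm{i}\xi t/N}\quad(t\in B),\qquad \norm{\z}_1\le\norm{\Hk}_*/\ell.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Hk=[f(u+h)]$, with $u\in B-\{0,\dots,\ell-1\}$ and $0\le h<\ell$. For $t\in B$, exactly $\ell$ entries have $u+h=t$. Writing the SVD as $\Hk=\sum_i\sigma_i\bm{u}_i\bm{v}_i^T$ gives
\begin{equation}
\ell f(t)=\sum_i\sigma_i\,(\bm{u}_i*\bm{v}_i)(t),\qquad t\in B.
\end{equation}
Since $|N_B|<N$, the convolutions may be taken modulo $N$. The Fourier coefficients of $\bm{u}_i*\bm{v}_i$ are $\hat{\bm u}_i(\xi)\hat{\bm v}_i(\xi)/N$, where $\sum_\xi|\hat{\bm u}_i(\xi)|^2=\sum_\xi|\hat{\bm v}_i(\xi)|^2=N$. By Cauchy--Schwarz, their $\ell_1$ norm is at most one.
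\end{proof}

\begin{lemma}
\label{lem:sample}
For a $K$-admissible schedule and all $f\in\R^m$,
\begin{equation}
\norm{f}^2\le2\norm{\D f}^2+\frac{C\omega(f)^2}{K},\qquad
|f(t)|\le\frac{C\omega(f)}{\sqrt{d(t)}}.
\end{equation}
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:tile} and~\ref{lem:fourier} represent $f$ on $B$ with $\norm{\z}_1\le C2^{-j/2}\bar\omega_B$. This gives the second bound, because $|f(t)|\le\norm{\z}_1$ and $d(t)<2^{j+1}$. By (\ref{eq:adm}),
\[
\sum_{t\in B}f(t)^2\le2\norm{\D_Bf}^2+2|B|\,\norm{\z}_1^2/K\le2\norm{\D_Bf}^2+C\bar\omega_B^2/K.
\]
Summing over $B$ gives the first bound.
\end{proof}

\subsection{Two bounds for stable data}
\label{sec:twobounds}

In this subsection $\A$ is $M$-stable, $\x$ is a unit vector, and $f=\A\x$. Let $\tau_B=\tau_k(\A(N_B,:))$. Restricting $[\A]_k$ to each window shows that
\begin{equation}
\label{eq:localtails}
\sum_B\tau_B^2\le6\,\tau_k(\A)^2.
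\end{equation}

\begin{lemma}
\label{lem:prior}
Every Hankel matrix $\Hk$ of $f$ in $N_B$ with $\ell$ columns satisfies
\begin{equation}
\label{eq:prior}
\norm{\Hk}_*\le\sqrt\ell\,\big(\sqrt k\,\norm{f}_{N_B}+M\tau_B\big).
\end{equation}
Consequently, $\omega(f)\le\sqrt6\,\big(\sqrt k\norm{f}+M\tau_k(\A)\big)$.
\end{lemma}
\begin{proof}
By stability, $\Hk=\A(J,:)\bm{X}$, where $J\subseteq N_B$ and $\bm{X}=[\W_0\x,\dots,\W_{\ell-1}\x]$. Here $\norm{\bm X}_F\le M\sqrt\ell$. Thus $\Hk$ is the sum of $[\A(J,:)]_k\bm{X}$, of rank at most $k$, and a matrix of nuclear norm at most $M\sqrt\ell\,\tau_B$. By Weyl's inequality, $\sum_{i>k}\sigma_i(\Hk)\le M\sqrt\ell\,\tau_B$. The first $k$ singular values sum to at most $\sqrt k\norm{\Hk}_F\le\sqrt{k\ell}\,\norm{f}_{N_B}$. This proves (\ref{eq:prior}). Since $L_B\le2^j$, it follows that $\omega_B\le\sqrt k\norm{f}_{N_B}+M\tau_B$. Now take the Euclidean norm over blocks and use (\ref{eq:localtails}).
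\end{proof}

The next lemma assumes nothing about the singular values of $\A$. It finds one approximate linear relation among stored snapshots and uses stability to carry that relation forward in time.

\begin{lemma}
\label{lem:post}
If the schedule is $K$-admissible with $K\ge C_0k$, then $\omega(f)\le C\big(\sqrt k\norm{f}+M^2\nu_k(\A)\big)$.
\end{lemma}
\begin{proof}
If $B$ has level $j\le2$, then $L_B=1$ and $\omega_B\le\norm{f}_{N_B}$. Let $j\ge3$ and $L=L_B=2^{j-3}$. Since $2^j\le(m+1)/2$, the interval $B^0=\{L,\dots,2L-1\}$ is a block of level $j-3$. Let $s_1,\dots,s_q$ be its list, and let $\nu=\tau_k(\D_{B^0}\A)$.

{\it Step 1: a relation among stored snapshots.} Let $\bm{U}\in\R^{q\times q}$ be an orthogonal projector of rank at most $k$ with $\norm{(\I-\bm U)\D_{B^0}\A}_F=\nu$. The squared row norms of $\bm U$ have mean at most $k/q$, and those of $(\I-\bm U)\D_{B^0}\A$ have mean $\nu^2/q$. By Markov's inequality, in some row $l_0$ both are at most three times these values. Let $\bm b=\bm U(l_0,:)$ and $s=s_{l_0}$. Removing the scaling $\sqrt{L/q}$ gives
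\begin{equation}
\label{eq:relation}
\bm r=\av_s-\sum_{l=1}^qb_l\av_{s_l},\qquad
\norm{\bm b}^2\le\frac{3k}{q},\qquad \norm{\bm r}^2\le\frac{3\nu^2}{L}.
\end{equation}

{\it Step 2: the filter $\bm b$ is large at few frequencies.} Let $\hat b(\xi)=\sum_lb_le^{2\pi\mathrm{i}\xi s_l/(2L)}$ for $0\le\xi<2L$. Let $\z\in\mathbb{C}^{2L}$ be a unit vector with at most $K$ nonzero entries, and let $g$ be the corresponding function in Definition~\ref{def:adm} for $B^0$. By Parseval's identity, the mean of $|g|^2$ on $B^0$ is at most $2$. Also $\norm{\z}_1^2\le K$. Hence (\ref{eq:adm}) gives $\sum_l|g(s_l)|^2\le4q$, and
\[
\Big|\sum_\xi z_\xi\hat b(\xi)\Big|^2=\Big|\sum_lb_lg(s_l)\Big|^2\le12k.
\]
So the $K$ largest values of $|\hat b(\xi)|^2$ sum to at most $12k$, and any remaining value is at most $12k/K$.

Define $\bm\Phi\in\R^{L\times(2L-1)}$ by letting $\bm\Phi(i,i')$ be the sum of those $b_l$ with $i'=i+s_l-L$, for $0\le i<L$ and $0\le i'\le2L-2$. It is a submatrix of a circulant of order $2L$ whose singular values are the $|\hat b(\xi)|$. Splitting off the $K$ largest of these gives
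\begin{equation}
\label{eq:split}
\bm\Phi=\bm\Phi_1+\bm\Phi_2,\qquad \norm{\bm\Phi_1}_F\le\sqrt{12k},\qquad\norm{\bm\Phi_2}_2\le\sqrt{12k/K}.
\end{equation}

{\it Step 3: transport to $B$.} Fix $t\in B$, and note that $t\ge2^j>s$. Let
\[
\Hk'=[f(t-s+L+i'+h)]_{0\le i'\le2L-2,\ 0\le h<L}.
\]
Its arguments are within $3L-3<2^{j-1}$ of $t$, so it is a Hankel matrix of $f$ in $N_B$. Applying stability twice to (\ref{eq:relation}) gives
\begin{equation}
(\Hk_t-\bm\Phi\Hk')(i,h)=f(t+i+h)-\sum_lb_lf(t-s+s_l+i+h)=(\bm r\W_{t-s+i})(\W_h\x).
\end{equation}
This expresses $\Hk_t-\bm\Phi\Hk'$ as a product of two matrices with Frobenius norms at most $M\sqrt L\norm{\bm r}$ and $M\sqrt L$. Its nuclear norm is therefore at most $\sqrt{3L}\,M^2\nu$. By (\ref{eq:split}),
\[
\norm{\Hk_t}_*\le\sqrt{12k}\,\norm{\Hk'}_F+\sqrt{12k/K}\,\norm{\Hk'}_*+\sqrt{3L}\,M^2\nu.
\]
Use $\norm{\Hk'}_F\le\sqrt L\norm{f}_{N_B}$ and Lemma~\ref{lem:tile}, and maximize over $t\in B$:
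\begin{equation}
\omega_B\le C\sqrt k\,\norm{f}_{N_B}+C\sqrt{k/K}\;\bar\omega_B+M^2\tau_k(\D_{B^0}\A).
\end{equation}

{\it Step 4: absorption.} Each block serves as $B^0$ for at most two blocks $B$. Taking the Euclidean norm over all blocks yields
\[
\omega(f)\le C\sqrt k\,\norm{f}+C\sqrt{k/K}\;\omega(f)+\sqrt2\,M^2\nu_k(\A).
\]
For large $C_0$, the middle term is at most $\omega(f)/2$ and can be moved to the left.
\end{proof}

\begin{lemma}
\label{lem:combined}
Let the schedule be $K$-admissible with $K\ge C_0k$, and let $\beta=\min\{M\tau_k(\A),M^2\nu_k(\A)\}$. Then
\begin{equation}
\norm{\A\x}\le2\norm{\D\A\x}+C\beta/\sqrt K.
\end{equation}
If $\D\A\x=0$, then also $|\av_t\x|\le C\beta/\sqrt{d(t)}$ for all $t$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:prior} and~\ref{lem:post} give $\omega(f)\le C(\sqrt k\norm{f}+\beta)$. By Lemma~\ref{lem:sample},
\[
\norm{f}^2\le2\norm{\D f}^2+C(k/K)\norm{f}^2+C\beta^2/K.
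\]
For large $C_0$, the middle term is at most $\norm{f}^2/2$, which proves the first claim. If $\D f=0$, that claim gives $\sqrt k\norm{f}\le C\beta$. Hence $\omega(f)\le C\beta$, and the second bound of Lemma~\ref{lem:sample} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}
\label{sec:proofid}

Every unit vector $\x$ in the range of $\I-\Proj$ has $\D\A\x=0$. Maximizing the bounds of Lemma~\ref{lem:combined} over such vectors gives (\ref{eq:id}). Since $\sigma_i(\A(\I-\Proj))\le\sigma_i(\A)$ for all $i$,
\[
\norm{\A-\A\Proj}_F^2\le k\norm{\A-\A\Proj}_2^2+\tau_k(\A)^2,
\]
which gives the last bound. \qed

\subsection{Proof of Theorem~\ref{thm:est}}
\label{sec:proofest}

First let $\Ah$ be $M$-stable. The matrix $\bm Z=[\A,\Ah]$ is then $M$-stable, with block diagonal $\W_h$. If $\Ah$ agrees with $\A$ on $\cS$, then $\D_B\bm Z=[\D_B\A,\D_B\A]$, so $\nu_k(\bm Z)=\sqrt2\,\nu_k(\A)$. For a unit vector $\x$, let $\bm y=[\x;-\x]/\sqrt2$. Then $\D\bm Z\bm y=0$ and $\bm Z\bm y=(\A-\Ah)\x/\sqrt2$. Applying Lemma~\ref{lem:combined} to $\bm Z$ and $\bm y$ proves (\ref{eq:est}). Without agreement on $\cS$, one has $\norm{\D\bm Z\bm y}\le\eta/\sqrt2$ and $\nu_k(\bm Z)\le\sqrt2\,\nu_k(\A)+\eta$, which proves Remark~\ref{rem:robust}.

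Next let $\Ah$ be the output of FS-SVD. The problem is feasible, since $\A\A^T$ solves it. The Schur complement $\bm\Sigma=\G-\bm P\G(\cS,\cS)\bm P^T$ is positive semidefinite, and its rows in $\cS$ vanish. Also $\bm P(\cS,:)$ is the orthogonal projector onto the range of $\A(\cS,:)$. Hence $[\Ah,\bm\Sigma^{1/2}]$ agrees with $[\A,\bm 0]$ on $\cS$. Its Gramian is $\G$, so it is $M$-stable by (\ref{eq:lmi}). Apply the first case to these two matrices and discard the last $m$ columns.

It remains to bound $\nu_{2k}$. Fix a block $B$ of level $j$. Let $\bm V$ project onto the $2k$ leading right singular vectors of $\A(N_B,:)$, with $\bm V=\I$ if $2k\ge n$. For a unit vector $\x$ in the range of $\I-\bm V$,
\[
\norm{\A\x}_{N_B}\le\sigma_{2k+1}(\A(N_B,:))\le\tau_B/\sqrt k.
\]
Lemma~\ref{lem:fourier} and (\ref{eq:prior}) then give $|\av_t\x|\le2M\tau_B/\sqrt\ell$ for $t\in B$, where $\ell\ge|B|/2$. So $\norm{\av_t(\I-\bm V)}^2\le8M^2\tau_B^2/|B|$ for every $t\in B$, and
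\[
\tau_{2k}(\D_B\A)^2\le\norm{\D_B\A(\I-\bm V)}_F^2\le8M^2\tau_B^2.
\]
By (\ref{eq:localtails}), $\nu_{2k}(\A)^2\le48M^2\tau_k(\A)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

The bounds (\ref{eq:est}) at rank $2k$, together with $\nu_{2k}(\A)\le7M\tau_k(\A)$, give (\ref{eq:main}).

Let $\delta=\norm{\A-\Ah}_2$. Let $\bm V$ and $\bm V_*$ project onto the $\min(k,n)$ leading right singular vectors of $\Ah$ and $\A$, respectively, and let $\bm Q$ project onto the sum of their ranges. Both $\bm Q-\bm V$ and $\bm Q-\bm V_*$ are orthogonal projectors of rank at most $k$. Since $\norm{\Ah\bm V}_F\ge\norm{\Ah\bm V_*}_F$, one has $\norm{\Ah(\bm Q-\bm V)}_F\le\norm{\Ah(\bm Q-\bm V_*)}_F$. Replacing $\Ah$ by $\A$ on both sides gives
\[
\norm{\A(\bm Q-\bm V)}_F\le\norm{\A(\bm Q-\bm V_*)}_F+2\sqrt k\,\delta.
\]
Adding the orthogonal component $\A(\I-\bm Q)$ to both matrices yields $\norm{\A(\I-\bm V)}_F\le\tau_k(\A)+2\sqrt k\,\delta$. As $[\Ah]_k=\Ah\bm V$,
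\[
\norm{\A-[\Ah]_k}_F\le\tau_k(\A)+3\sqrt k\,\delta.
\]
Weyl's inequality gives $\norm{\A-[\Ah]_k}_2\le\delta+\sigma_{k+1}(\Ah)\le\sigma_{k+1}(\A)+2\delta$. For $K\ge CM^6k/\epsilon^2$, (\ref{eq:main}) gives $3\sqrt k\,\delta\le\epsilon\tau_k(\A)$, and (\ref{eq:relative}) follows. \qed

\subsection{Proof of Theorem~\ref{thm:dmd}}
\label{sec:proofdmd}

Let $\Proj_h$ project onto the row space of $\A(\cS_h,:)$. Stability gives $\T_h=\Proj_h\W_h$. Fix $t$, and set $t_i=1+h_1+\dots+h_i$ and $\bm e_i=\av_{t_i}-\av_1\T_{h_1}\cdots\T_{h_i}$. Then
\[
\bm e_i=\big(\av_{t_{i-1}}(\I-\Proj_{h_i})+\bm e_{i-1}\Proj_{h_i}\big)\W_{h_i}.
\]
The two terms in parentheses are orthogonal, and $\norm{\W_{h_i}}_2\le1$. Hence
\begin{equation}
\label{eq:dmdrec}
\norm{\bm e_i}^2\le\norm{\bm e_{i-1}}^2+\norm{\av_{t_{i-1}}(\I-\Proj_{h_i})}^2.
\end{equation}
Since $1\in\cS_{h_1}$, $\bm e_1=0$. For $i\ge2$, one has $t_{i-1}>h_1\ge t/2$ and $(m-h_i)+1-t_{i-1}\ge m+1-t$. Theorem~\ref{thm:id}, applied to the $1$-stable matrix $\A(1:m-h_i,:)$, therefore bounds the last term of (\ref{eq:dmdrec}) by $C\tau_k(\A)^2/d(t)$. There are at most $\log_2(2m)$ steps, which proves the first bound. The second follows from $\sum_t1/d(t)\le C\log2m$. \qed

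\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:prooflower}

Both parts construct a vector $\x$ with $\A(\cS,:)\x=0$, so that $\norm{\A-\A\Proj}_2\ge\norm{\A\x}/\norm{\x}$. For an integer $L$ and $0\le\xi<L$, let $\theta_\xi=2\pi\xi/L$ and $\chi_\xi(t)=\cos\theta_\xi t+\sin\theta_\xi t$. These functions are orthogonal, with squared norm $L$, on any $L$ consecutive integers.

{\it Part (a).} Let $Q=\lceil2\rho k^2\log^2m\rceil$. For small $c$, the hypothesis gives $|\cS|<k\log^2m/(384\log^2Q)$. Consider the integers $L=\lceil\sqrt m\rceil Q^{4i}\le m$ with $i\ge0$. There are at least $\log m/(12\log Q)$ of them, and the intervals $(L/Q^2,LQ^2]$ are disjoint. Fix an $L$ whose interval contains $q\le12|\cS|\log Q/\log m$ points of $\cS$. Then $Q^q<m^{k/32}$.

Let $\kappa=\lfloor k/4\rfloor\ge k/8$. There are at least $(L/\kappa)^\kappa\ge m^{k/32}$ sums of $\kappa$ distinct functions $\chi_\xi$, and each takes values in $[-k/2,k/2]$. Divide this range into $Q$ equal cells. By the pigeonhole principle, two different sums lie in the same cell at each of the $q$ points. Their difference $p$ involves at most $2\kappa$ frequencies. It satisfies $|p|\le k$ everywhere, $|p|\le k/Q$ at the $q$ points, and $\sum_{t=1}^Lp(t)^2\ge2L$.

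Let $g(t)=e^{-t/L}p(t)$, so that $\norm{g}^2\ge L/4$. One has $se^{-2s/L}\le L$ for all $s$, and $se^{-2s/L}\le L/Q^2$ outside $(L/Q^2,LQ^2]$. Thus $s\,g(s)^2\le Lk^2/Q^2$ for every $s\in\cS$, and
\begin{equation}
\sum_{s\in\cS}s\,g(s)^2\le\Delta,\qquad \Delta=\frac{L}{4\rho^2k\log^2m}\le\frac L8.
\end{equation}

Let $\bm V$ have the columns $e^{-t/L}\cos\theta_\xi t$ and $e^{-t/L}\sin\theta_\xi t$ for the frequencies of $p$. It has at most $k$ columns, and $g=\bm V\bm w$ for some $\bm w$. For $\lambda>0$, set
\begin{equation}
\A=[\lambda\bm V,\ \mathrm{diag}(1,2^{-1/2},\dots,m^{-1/2})].
\end{equation}
The rows evolve by damped rotations and a weighted shift with weights below one, so $\A$ is $1$-stable. Moreover, $\tau_k(\A)^2\le\sum_t1/t\le2\log m$.

Let $\x=[\bm w/\lambda;\bm y]$, where $y_s=-\sqrt s\,g(s)$ for $s\in\cS$ and $y_s=0$ otherwise. Then $\A\x$ vanishes on $\cS$ and equals $g$ elsewhere, so $\norm{\A\x}^2\ge L/4-\Delta\ge L/8$. For large $\lambda$, $\norm{\x}^2\le2\Delta$. Since $k\log m>8$,
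\[
\norm{\A-\A\Proj}_2^2\ge\frac{L}{16\Delta}=\frac{\rho^2k\log^2m}{4}>\rho^2\tau_k(\A)^2.
\]

{\it Part (b).} The following result is used.

\begin{lemma}[Garnaev and Gluskin~\cite{garnaev}; see~\cite{foucart}]
There is $c_1>0$ such that every subspace of $\R^L$ of codimension at most $q$, where $1\le q<L$, contains a vector with $\norm{\z}_1=1$ and $\norm{\z}^2\ge c_1\min\{1,\log(eL/q)/q\}$.
\end{lemma}

Since $m\ge K^2$ is large, at least $(\log m)/12$ powers of four $L$ lie in $[m^{3/4},m/3]$. The intervals $(L,3L)$ are disjoint. So one of them contains at most $q$ points of $\cS$, for an integer $1\le q\le\max\{1,12cK\log m\}\le m^{2/3}$. By the lemma, there is $p=\sum_\xi z_\xi\chi_\xi$ which vanishes at these points and has $\norm{\z}_1=1$. Because $\log(eL/q)\ge(\log m)/12$, it can be chosen with $\norm{\z}^2>24/K$, provided $c$ is small and $K$ is large.

Let $\bm u_t\in\R^{3L}$ be $L^{-1/2}$ times the indicator of $[t,t+L-1]\cap[1,3L]$, and let $\bm y$ be $L^{-1/2}$ times the indicator of $[2L,3L-1]$. Their inner product is $\varphi(t)=\max\{0,1-|t-2L|/L\}$. Define the unit vectors
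\[
\bm v_t=\big(|z_\xi|^{1/2}(\cos\theta_\xi t,\sin\theta_\xi t)\big)_\xi,\qquad
\bm w=\big(\mathrm{sgn}(z_\xi)\,|z_\xi/2|^{1/2}(1,1)\big)_\xi.
\]
Let $\A^0$ have rows $\bm u_t\otimes\bm v_t$, and let $\x=\bm y\otimes\bm w$, a unit vector. The rows evolve by the tensor product of a shift and a rotation, so $\A^0$ is $1$-stable. They vanish for $t>3L$, so $\norm{\A^0}_F^2\le3L$. The series $\A^0\x=\varphi p/\sqrt2$ vanishes on $\cS$. Since $\varphi\ge1/2$ on $L$ consecutive steps, $\norm{\A^0\x}^2\ge L\norm{\z}^2/8>3L/K$.

Finally, let $\A=\A^0(\I+(M-1)\x\x^T)$. The second factor has condition number $M$, so $\A$ is $M$-stable. One has $\A\x=M\A^0\x$ and $\tau_1(\A)^2\le\norm{\A^0(\I-\x\x^T)}_F^2\le3L$. Hence $\norm{\A\x}^2>M^2\tau_1(\A)^2/K$. \qed

\section{Conclusions}
\label{sec:conclusions}

For stable linear simulations, a fixed sub-sample of the snapshots is as informative for low-rank compression as the full data, up to a factor $1+\epsilon$ in the error. The schedule depends only on the length of the run, the target rank and accuracy, and a bound on the stability constant. The stored snapshots determine a near-optimal SVD and ID, and they bound the error of both. Their number is $k\log^2m$ up to powers of $\log k$ and $\log\log m$, and no fixed schedule does better. This establishes, for the linear class, the premise of~\cite{dunton} that PDE structure can replace randomness in a sketch.

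Several limitations remain. The schedule of Lemma~\ref{lem:exist} comes from a single random draw, and an explicit construction of the same size is not given. The constants are large and have not been optimized, and no numerical experiments are reported. It is not known whether the factor $\log^2(2K)$ is needed, or whether $M^3$ in Theorem~\ref{thm:main} can be lowered to $M$. Finally, the results do not cover nonlinear problems such as the turbulent flows studied in~\cite{dunton}. By Remark~\ref{rem:nonlinear}, an extension to such data requires an assumption beyond stability.

\end{document}
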